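\documentclass[journal,final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title{A Necessary and Sufficient Condition for Vector Gaussian Extremal Inequalities with One Auxiliary Variable, and Its Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the maximization of a weighted sum of output entropies of additive Gaussian vector channels, conditioned on one auxiliary random variable, under an input covariance constraint. The weights and a partial degradation order on the channels are given. Leaving aside weights for which the zero input is trivially optimal, we prove that a single Gaussian distribution is optimal, in all dimensions and for all covariances compatible with the order, if and only if one bilinear trace inequality holds. We apply this to secret key generation over a private link, with no public link, when the eavesdropper's noise covariance depends on a finite i.i.d.\ state known only to her. Gaussian test channels achieve the capacity of all sources compatible with the order exactly when the state distribution has a matrix version of positive association. Finally, we turn every two-party Bell inequality into such a problem. Gaussian optimality holds for all parallel channels if and only if the Bell inequality is classically valid, and for all vector channels if and only if it is quantum valid. By $\mathrm{MIP}^*=\mathrm{RE}$, Gaussian optimality for given weights and order is therefore undecidable, even when it is guaranteed for all parallel channels.
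\end{abstract}

\section{Introduction}

Secret key generation from correlated sources goes back to Maurer \cite{Mau} and to Ahlswede and Csisz\'ar \cite{AC}. Csisz\'ar and Narayan \cite{CN} solved the one-way problem with a limited communication rate. For vector Gaussian sources, the capacity was evaluated by Watanabe and Oohama \cite{WO} for a public link, and by Xu and Cao \cite{XC} for a public and a private link together. As in many vector Gaussian problems, the main step is an \emph{extremal inequality}, which says that a weighted sum of entropies is maximized by a Gaussian distribution.

Such inequalities have been found one at a time. Liu and Viswanath \cite{LV} treated two channels with no order between them. Weingarten \emph{et al.} \cite{WLSSV} treated two groups of channels separated by an intermediate one. Liu \emph{et al.} \cite{LLPS} gave an inequality of Costa's type for three channels, two of which are ordered (see also the correction \cite{CHW}). The available methods include channel enhancement \cite{WSS}, perturbation along a path \cite{LV,WC,XCCJ} and rotation \cite{GN}. Xu and Cao reduce their converse to the inequalities of \cite{WLSSV} and \cite{LLPS}, and they close by asking for a new method of constructing extremal inequalities.

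Each of the three inequalities above is specified by a list of weights and some degradation relations, and it holds in every dimension. In this paper, we determine all the inequalities of this form. There are three results.
\begin{enumerate}
\item Theorem~\ref{th:main} gives a necessary and sufficient condition for Gaussian optimality, for any nontrivial real weights on any finite partial order. The condition is a bilinear trace inequality that involves no entropies. For the inequalities of \cite{LV,WLSSV,LLPS}, checking it takes a line or two.
\item Theorem~\ref{th:key} concerns the private link of \cite{XC}, without the public link, when Eve's channel has a random state. It identifies the state distributions for which Gaussian test channels always achieve the key capacity. They include independent finite-state fading of the components of Eve's observation.
\item Theorem~\ref{th:bell} embeds every two-party Bell inequality in these problems. Passing from parallel channels to general vector channels corresponds exactly to passing from classical to quantum correlations. With the theorem of Ji \emph{et al.} \cite{MIP}, this shows that no algorithm decides whether an extremal inequality that holds for parallel channels extends to vector channels.
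\end{enumerate}

The difficulty with a general partial order is that it suggests neither an enhanced channel nor a path. We move all the channels, along straight lines in suitable coordinates, to one common channel. The new step is to obtain this channel as the Lagrange multiplier of a semi-definite program, whose value is zero precisely because of the trace condition. The remaining tools are known: de Bruijn's identity \cite{PV}, the matrix Fisher information inequality \cite{Zam}, integration along a monotone path \cite{LV,WC,XCCJ}, and one enhancement step \cite{WSS}.

Undecidability is known for conditional information inequalities \cite{Li}. Recent preprints establish it for unconditional linear information inequalities \cite{Unc}, and show that Gaussian network capacity is uncomputable \cite{Net}. We do not use these results. In our construction the answer is known for parallel channels of every dimension, and only the step to general covariance matrices is undecidable.

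Section~\ref{sec:res} states the problems and the results. Sections~\ref{sec:main}, \ref{sec:key} and \ref{sec:bell} prove the three theorems, and Section~\ref{sec:con} concludes. Two shorter arguments are placed in the appendices.

\section{Problem Statement and Main Results}\label{sec:res}

Logarithms are natural. For real symmetric matrices we write $\ip{\m A}{\m A'}=\tr(\m A\m A')$. We often use the fact that $\ip{\m A}{\m A'}\ge0$ when $\m A,\m A'\succeq\m 0$.

\subsection{Extremal Inequalities}

A \emph{weighted order} $(\mathcal P,\lambda)$ is a finite partially ordered set $\mathcal P$ with real weights $\lambda_i$, $i\in\mathcal P$. Zero weights are allowed. An \emph{instance} consists of a dimension $p$, a $p\times p$ matrix $\m K\succ\m 0$, and Gaussian noises $\m N_i\sim\mathcal N(\m 0,\m K_i)$ with $\m K_i\succ\m 0$ and
\[
\m K_i\succeq\m K_j\qquad\text{whenever } i\le j .
\]
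Thus larger elements of $\mathcal P$ are better channels. The instance is \emph{parallel} if $\m K$ and all $\m K_i$ are diagonal.

A pair $(\m X,U)$ is \emph{feasible} if it is independent of the noises, $\m X$ has finite second moments, and the average conditional covariance satisfies $\cov(\m X|U)\preceq\m K$. The components of $\m X$ may be dependent, also in a parallel instance. Define
\[
F(\m X|U)=\sum_{i}\lambda_i I(\m X;\m X+\m N_i|U),\qquad
g(\m B)=\sum_i\frac{\lambda_i}{2}\log\frac{|\m B+\m K_i|}{|\m K_i|}.
\]
Up to an additive constant, $F(\m X|U)$ is $\sum_i\lambda_i h(\m X+\m N_i|U)$.

\begin{definition}
The weighted order is \emph{Gaussian} if, for every instance and every feasible pair,
\begin{equation}\label{eq:ext}
F(\m X|U)\le\max_{\m 0\preceq\m B\preceq\m K}g(\m B).
\end{equation}
\end{definition}

A matrix $\m 0\preceq\m B\preceq\m K$ is a \emph{Karush--Kuhn--Tucker (KKT) point} if there are $\m M_1,\m M_2\succeq\m 0$ with
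\begin{equation}\label{eq:kkt}
\sum_i\lambda_i(\m B+\m K_i)^{-1}+\m M_1=\m M_2,\qquad \m B\m M_1=\m 0,\qquad(\m K-\m B)\m M_2=\m 0 .
\end{equation}

A set $\mathcal A\subseteq\mathcal P$ is an \emph{upper set} if $i\in\mathcal A$ and $i\le j$ imply $j\in\mathcal A$. Its weight is $\lambda(\mathcal A)=\sum_{i\in\mathcal A}\lambda_i$. The function $i\mapsto I(\m X;\m X+\m N_i|U)$ is nonnegative and increasing, so it is a nonnegative combination of indicators of upper sets. If no upper set has positive weight, then $F\le0=g(\m 0)$ and \eqref{eq:ext} is immediate. Otherwise we call the weighted order \emph{nontrivial}.

\begin{definition}
A family $(\m R_i)_{i\in\mathcal P}$ of positive semi-definite matrices is \emph{increasing} if $\m R_i\preceq\m R_j$ whenever $i\le j$. It is \emph{admissible} if, in addition, $\sum_i\lambda_i\m R_i\succeq\m 0$. Condition $(T_d)$ is the statement that
\begin{equation}\label{eq:T}
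\sum_i\lambda_i\ip{\m R_i}{\m Q_i}\ge0
\end{equation}
for all admissible families $(\m R_i)$ and $(\m Q_i)$ of $d\times d$ matrices.
\end{definition}

\begin{theorem}\label{th:main}
For a nontrivial weighted order, the following statements are equivalent.
\begin{enumerate}
\item The weighted order is Gaussian.
\item In every instance, \eqref{eq:ext} holds for all feasible pairs with $U$ constant.
\item In every instance, \eqref{eq:ext} holds for all feasible pairs with $\m X\sim\mathcal N(\m 0,\m K)$ and $U$ binary.
\item In every instance, $F(\m X|U)\le g(\m B)$ for every KKT point $\m B$ and every feasible pair.
\item Condition $(T_d)$ holds for every $d$.
\end{enumerate}
The equivalence remains true if 1)--4) are restricted to parallel instances, with diagonal matrices in \eqref{eq:kkt}, and 5) is replaced by the scalar condition $(T_1)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:main}.
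\end{proof}

\begin{remark}
As in \cite{LV,WLSSV,LLPS}, the right side of \eqref{eq:ext} is the value of a single Gaussian distribution. We do not characterize the weaker property in which one may time-share among Gaussian inputs that meet the covariance constraint only on average. For the Gaussian source in statement 3), every jointly Gaussian test channel meets the constraint, so time sharing among them gains nothing.
\end{remark}

Problems with one negative weight will be of particular use. Let $\mu$ be a probability distribution on a finite partially ordered set $\Omega$. Let $\mathcal P_\mu$ be the weighted order consisting of $\Omega$, with weights $\mu(\omega)$, and one further element $Y$ of weight $-1$ that is comparable with no other element.

\begin{definition}
The distribution $\mu$ is \emph{matrix associated} if
\[
\Cov_\mu(\m R,\m Q)\triangleq\E_\mu\ip{\m R_\omega}{\m Q_\omega}-\ip{\E_\mu\m R_\omega}{\E_\mu\m Q_\omega}\ge0
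\]
for all increasing families of $d\times d$ matrices on $\Omega$ and all $d$. It is \emph{associated} if this holds for $d=1$.
\end{definition}

The case $d=1$ is the positive association of Esary, Proschan and Walkup \cite{EPW}.

\begin{proposition}\label{pr:cases}
The following hold.
\begin{enumerate}
\item Two incomparable elements with weights $1$ and $-t<0$ form a Gaussian weighted order if and only if $t\ge1$.
\item Suppose that some $m\in\mathcal P$ satisfies $m\le i$ whenever $\lambda_i>0$, and $i\le m$ whenever $\lambda_i<0$. Then $(\mathcal P,\lambda)$ is Gaussian.
\item For a chain $1<\dots<r$, put $w_j=\sum_{i\ge j}\lambda_i$. The chain is Gaussian if and only if there are no $j<l$ with $w_j>0>w_l$.
\item $\mathcal P_\mu$ satisfies $(T_1)$ if and only if $\mu$ is associated. It satisfies every $(T_d)$ if and only if $\mu$ is matrix associated. Distributions on chains are matrix associated, and so are products of matrix associated distributions under the product order.
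\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cases}.
\end{proof}

Case 1) gives the inequality of \cite{LV}, and case 2) gives that of \cite{WLSSV}. Case 4), for a chain of two points, gives the inequality of Costa's type. The last two are Lemmas 4 and 3 of \cite{XC}. The next example shows that parallel and general instances already differ for three channels.

\begin{example}
Take the weights $(\lambda_1,\lambda_2,\lambda_3)=(1,1,-2)$. With the single relation $2\le1$, the weighted order is Gaussian by case 4). Now impose the single relation $3\le1$ instead. The admissible scalar families are the nonnegative combinations of $(1,0,0)$, $(0,1,0)$, $(1,1,1)$ and $(2,0,1)$. Every pair of these satisfies \eqref{eq:T}, so \eqref{eq:ext} holds for all parallel instances. However, the families
\[
(\m R_i)=\left(\begin{bmatrix}3&1\\1&1\end{bmatrix},\begin{bmatrix}0&0\\0&2\end{bmatrix},\begin{bmatrix}1&1\\1&1\end{bmatrix}\right),\qquad
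(\m Q_i)=\left(\begin{bmatrix}1&2\\2&6\end{bmatrix},\begin{bmatrix}2&2\\2&2\end{bmatrix},\begin{bmatrix}1&2\\2&4\end{bmatrix}\right)
\]
are admissible, and the sum in \eqref{eq:T} is $13+4-18=-1$. Hence this weighted order is not Gaussian. The matrices are modeled on Hardy's proof of nonlocality \cite{Har}.
\end{example}

\subsection{Secret Key Generation over a Private Link}

A \emph{source over} $(\Omega,\mu)$ is given by an instance of $\mathcal P_\mu$. Alice, Bob and Eve observe $n$ i.i.d.\ copies of
\[
\m X\sim\mathcal N(\m 0,\m K),\qquad\m Y=\m X+\m N_Y,\qquad Z=(\omega,\m X+\m N_\omega),
\]
respectively. Here $\omega\sim\mu$, and $\m X$, $\omega$ and the noises are independent. No order is assumed between Bob's channel and Eve's channels.

From $\m X^n$ and local randomness, Alice computes a key $W$, in an alphabet of size $e^{O(n)}$, and a message $M$ with at most $e^{nR_2}$ values. She sends $M$ to Bob over a link that Eve cannot observe. There is no public link. A key rate $R_K$ is \emph{achievable} if Bob recovers $W$ from $(M,\m Y^n)$ with vanishing error probability, $I(W;Z^n)=o(n)$, and $H(W)\ge nR_K-o(n)$. The capacity $C(R_2)$ is the supremum of the achievable rates. For $|\Omega|=1$, this is the model of \cite{XC} with public rate zero.

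For $\m 0\prec\m B\preceq\m K$, put
\begin{align*}
f(\m B)&=\frac12\log\frac{|\m K+\m K_Y|}{|\m B+\m K_Y|}-\frac12\E_\mu\log\frac{|\m K+\m K_\omega|}{|\m B+\m K_\omega|},\\
c(\m B)&=\frac12\log\frac{|\m K|}{|\m B|}-\frac12\log\frac{|\m K+\m K_Y|}{|\m B+\m K_Y|}.
\end{align*}
The rate obtained with Gaussian test channels is
\begin{equation}\label{eq:CG}
C_G(R_2)=R_2+\max\{f(\m B):\m 0\prec\m B\preceq\m K,\ c(\m B)\le R_2\}.
\end{equation}

\begin{theorem}\label{th:key}
If $\mu$ is matrix associated, then $C(R_2)=C_G(R_2)$ for every source over $(\Omega,\mu)$ and every $R_2>0$. If it is not, then there is a source over $(\Omega,\mu)$ with
\[
C(R_2)>R_2=C_G(R_2)\qquad\text{for every } R_2>0 .
\]
Both statements also hold for parallel sources, with ``associated'' in place of ``matrix associated''.
\end{theorem}
\begin{proof}
See Section~\ref{sec:key}.
\end{proof}

For example, \eqref{eq:CG} is the capacity when $\m K_\omega=\diag(\omega_1^{-1},\dots,\omega_p^{-1})$ for independent, positive, finite-valued gains $\omega_j$, whatever $\m K$ and $\m K_Y$ are. In the second statement of the theorem $C_G$ is linear, so time sharing among Gaussian test channels does not close the gap.

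\subsection{Bell Inequalities and Undecidability}

Consider two parties with settings $x,y\in\{1,\dots,q\}$ and outcomes $a,b\in\{1,\dots,r\}$, where $r\ge2$. A correlation $P(a,b|x,y)$ is \emph{classical} if it is a mixture of products $P(a|x)P(b|y)$. It is \emph{quantum} if
\[
P(a,b|x,y)=\psi^*(\m E_{xa}\otimes\m F_{yb})\psi
\]
for a finite-dimensional complex unit vector $\psi$ and Hermitian positive semi-definite matrices with $\sum_a\m E_{xa}=\m I$ and $\sum_b\m F_{yb}=\m I$. A real array $\beta$ is \emph{classically valid}, respectively \emph{quantum valid}, if
\[
\sum_{x,a,y,b}\beta(x,a,y,b)P(a,b|x,y)\ge0
\]
for all classical, respectively quantum, correlations.

\begin{theorem}\label{th:bell}
For every $\beta$ there is an explicit distribution $\mu_\beta$, on a partially ordered set with $(q(r-1)+2)^2$ points, such that
\begin{enumerate}
\item $\mu_\beta$ is associated if and only if $\beta$ is classically valid;
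\item $\mu_\beta$ is matrix associated if and only if $\beta$ is quantum valid.
\end{enumerate}
If $\beta$ is rational, then $\mu_\beta$ is rational and can be computed from $\beta$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:bell}.
\end{proof}

\begin{corollary}\label{co:chsh}
There is an explicit family of distributions $\mu_\theta$, $0\le\theta\le1$, on the Boolean cube $\{0,1\}^4$ for which inequality \eqref{eq:ext} for $\mathcal P_{\mu_\theta}$ holds
\begin{enumerate}
\item in all scalar instances, for every $\theta$;
\item in all parallel instances, if and only if $\theta\ge3/4$;
\item in all instances, if and only if $\theta\ge(2+\sqrt2)/4$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{co:und}
Given a Turing machine, one can compute a rational associated distribution $\mu$, on a finite partially ordered set, that is matrix associated if and only if the machine does not halt. Consequently, neither of the following questions is decidable, even under the promise that the answer is affirmative in the parallel case.
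\begin{enumerate}
\item Is a given weighted order with rational weights Gaussian?
\item Does $C=C_G$ hold for all sources over a given $(\Omega,\mu)$ with $\mu$ rational?
\end{enumerate}
Both questions are complete for the class of complements of recursively enumerable sets. In particular, no sound proof system with mechanically checkable proofs certifies every Gaussian weighted order.
\end{corollary}

Both corollaries are proved in Section~\ref{sec:cor}.

\section{Proof of Theorem \ref{th:main}}\label{sec:main}

The constraints $\m 0\preceq\m B\preceq\m K$ are affine and strictly feasible, so a maximizer of $g$ is a KKT point. In a parallel instance, maximizing over diagonal $\m B$, one entry at a time, gives a diagonal solution of \eqref{eq:kkt}. Hence 4) implies 1), which implies 2) and 3). We show that 5) implies 4), and that each of 2) and 3) implies 5).

\subsection{Some Lemmas}

In this subsection $(\mathcal P,\lambda)$ is nontrivial. Note that $(T_d)$ implies $(T_1)$, by taking multiples of the identity.

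\begin{lemma}\label{le:top}
If $(T_1)$ holds, then no upper set of positive weight contains an upper set of negative weight. Moreover, there is $k\in\mathcal P$ such that $\lambda_k>0$ and $\lambda_i=0$ for all $i>k$.
\end{lemma}
\begin{proof}
Suppose that $\mathcal A'\subseteq\mathcal A$ are upper sets with $\lambda(\mathcal A')<0<\lambda(\mathcal A)$. Put $t=-\lambda(\mathcal A)/\lambda(\mathcal A')$ and $r_i=1_{\mathcal A}(i)+t1_{\mathcal A'}(i)$. Then $\sum_i\lambda_ir_i=0$, so $(r_i)$ is admissible. But $\sum_i\lambda_ir_i^2=(t+t^2)\lambda(\mathcal A')<0$, which contradicts $(T_1)$.

Now take an upper set $\mathcal A$ of positive weight, and let $k$ be maximal among its elements of nonzero weight. All $i>k$ then have weight zero. The upper set $\{i:i\ge k\}$ lies in $\mathcal A$ and has weight $\lambda_k$, so $\lambda_k>0$.
\end{proof}

The next lemma produces the common channel.

\begin{lemma}\label{le:pivot}
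Let $(\m G_i)$ be an admissible family of $p\times p$ matrices. Assume $(T_p)$, or assume $(T_1)$ and that all $\m G_i$ are diagonal. Let $k$ be as in Lemma~\ref{le:top}. Then there is a matrix $\m C$ with $\m 0\preceq\m C\preceq\m G_k$ such that
\begin{equation}\label{eq:pivot}
\sum_i\lambda_i\ip{\m G_i-\m C}{\m Q_i}\ge0
\end{equation}
for every increasing family $(\m Q_i)$, admissible or not.
\end{lemma}
\begin{proof}
Assume $(T_p)$. Consider minimizing $\sum_i\lambda_i\ip{\m G_i}{\m Q_i}$ over the convex cone of increasing families, subject to $\sum_i\lambda_i\m Q_i\succeq\m 0$. By $(T_p)$ the minimum is zero. The family $\m Q_i=1_{\{i\ge k\}}\m I$ satisfies the constraint strictly. By Lagrange duality under Slater's condition \cite[Ch.~8]{Lue}, there is $\m C\succeq\m 0$ such that
\[
\sum_i\lambda_i\ip{\m G_i}{\m Q_i}-\Big\langle\m C,\sum_i\lambda_i\m Q_i\Big\rangle\ge0
\]
on the whole cone. This is \eqref{eq:pivot}. Choosing $\m Q_i=1_{\{i\ge k\}}\m v\m v^T$ gives $\lambda_k\m v^T(\m G_k-\m C)\m v\ge0$ for every $\m v$, so $\m C\preceq\m G_k$.

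In the diagonal case, apply the result for $p=1$ to each diagonal position, and let $\m C$ be the resulting diagonal matrix. Then \eqref{eq:pivot} involves only the diagonal entries of the $\m Q_i$, and these form increasing scalar families.
\end{proof}

Fix $\m B\succeq\m 0$ and a zero-mean random vector $\m X$ with covariance $\m S$. Define the open convex set
\[
\mathcal G=\{\m G\succ\m 0:\m B^{1/2}\m G\m B^{1/2}\prec\m I\}.
\]
For $\m G\in\mathcal G$ we have $\m G^{-1}\succ\m B$. Let $\m N\sim\mathcal N(\m 0,\m G^{-1}-\m B)$ be independent of $\m X$, and let $D(\m G)$ be the relative entropy of the law of $\m X+\m N$ with respect to $\mathcal N(\m 0,\m G^{-1})$. Expanding the relative entropy gives
\begin{equation}\label{eq:hD}
h(\m X+\m N)=\frac12\log|2\pi e\,\m G^{-1}|+\frac12\ip{\m G}{\m S-\m B}-D(\m G).
\end{equation}

\begin{lemma}\label{le:D}
The function $D$ is differentiable on $\mathcal G$, and $D(\epsilon\m I)\to0$ as $\epsilon\downarrow0$. If $\m G'\preceq\m G$ are in $\mathcal G$, then
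\[
\m 0\preceq\nabla D(\m G')\preceq\nabla D(\m G).
\]
\end{lemma}
\begin{proof}
Since $h(\m X+\m N)\ge h(\m N)$, identity \eqref{eq:hD} gives
\[
0\le 2D(\m G)\le\ip{\m G}{\m S-\m B}-\log|\m I-\m G\m B|,
\]
which proves the limit.

Let $\m V=\m X+\m N$, let $\rho$ be the gradient of the logarithm of its density, and let $\m J=\E[\rho(\m V)\rho(\m V)^T]$. De Bruijn's identity in matrix form \cite{PV} says that $h(\m V)$ has gradient $\m J/2$ with respect to the covariance of $\m N$. By \eqref{eq:hD} and the chain rule,
\begin{equation}\label{eq:grad}
2\nabla D(\m G)=\m S-\m B-\m G^{-1}+\m G^{-1}\m J\m G^{-1}.
\end{equation}
We have $\E[\rho(\m V)\m V^T]=-\m I$ and $\E[\m V\m V^T]=\m S-\m B+\m G^{-1}$. So \eqref{eq:grad} is the second moment matrix of $\m V+\m G^{-1}\rho(\m V)$, and it is positive semi-definite.

Monotonicity is a form of the matrix Fisher information inequality \cite{Zam}, and we include the argument. Put $\m\Sigma=\m G'^{-1}-\m G^{-1}\succeq\m 0$ and $\m V'=\m V+\m N'$, where $\m N'\sim\mathcal N(\m 0,\m\Sigma)$ is independent of $\m V$. Define $\rho'$ and $\m J'$ for $\m V'$ as above. Differentiation of the convolution and Gaussian integration by parts give, respectively,
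\[
\rho'(\m V')=\E[\rho(\m V)|\m V'],\qquad\m\Sigma\rho'(\m V')=-\E[\m N'|\m V'].
\]
Hence $\m G'^{-1}\rho'(\m V')=\E[\m G^{-1}\rho(\m V)-\m N'\,|\,\m V']$. Taking second moments,
\[
\m G'^{-1}\m J'\m G'^{-1}\preceq\m G^{-1}\m J\m G^{-1}+\m\Sigma .
\]
By \eqref{eq:grad}, this says that $\nabla D(\m G')\preceq\nabla D(\m G)$.
\end{proof}

\begin{lemma}\label{le:core}
Under the assumptions of Lemma~\ref{le:pivot}, if all $\m G_i$ lie in $\mathcal G$, then $\sum_i\lambda_iD(\m G_i)\ge0$.
\end{lemma}
\begin{proof}
Add a new index $0$, with $\m G_0=\m 0$ and $\lambda_0=-\lambda(\mathcal P)$. Take $\m C$ from Lemma~\ref{le:pivot}. For $0\le s\le1$, define
\[
\m G_i(s)=\epsilon\m I+(1-s)\m C+s\m G_i,\qquad
\phi(s)=\sum_{i\in\mathcal P\cup\{0\}}\lambda_iD(\m G_i(s)).
\]
Since $\m 0\preceq\m C\preceq\m G_k$, all these matrices lie in $\mathcal G$ for small $\epsilon>0$. The weights now sum to zero, so $\phi(0)=0$. By Lemma~\ref{le:D},
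\[
\m Q_i=\nabla D(\m G_i(s))-\nabla D(\m G_0(s)),\qquad i\in\mathcal P,
\]
is an increasing family of positive semi-definite matrices. Therefore
\begin{align*}
\phi'(s)&=\sum_{i\in\mathcal P\cup\{0\}}\lambda_i\ip{\m G_i-\m C}{\nabla D(\m G_i(s))}\\
&\overset{(a)}=\sum_{i\in\mathcal P}\lambda_i\ip{\m G_i-\m C}{\m Q_i}+\Big\langle\sum_{i\in\mathcal P}\lambda_i\m G_i,\nabla D(\m G_0(s))\Big\rangle
\overset{(b)}\ge0,
\end{align*}
where
\begin{enumerate}
\item[(a)] holds because the weights sum to zero and $\m G_0=\m 0$;
\item[(b)] uses \eqref{eq:pivot} for the first term, and admissibility together with Lemma~\ref{le:D} for the second.
\end{enumerate}
Thus $\phi(1)=\sum_{i\in\mathcal P}\lambda_iD(\m G_i+\epsilon\m I)+\lambda_0D(\epsilon\m I)\ge0$. Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

\subsection{The Sufficiency}

Assume 5), and let $\m B$ satisfy \eqref{eq:kkt}. We first remove $\m M_1$ by enhancement. Take $k$ from Lemma~\ref{le:top}. For each $i\ge k$, replace $\m K_i$ by
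\[
\tilde{\m K}_i=(\m K_i^{-1}+\m M_1/\lambda_k)^{-1}.
\]
The result is again an instance, since $\{i:i\ge k\}$ is an upper set. The only changed channel with nonzero weight is $k$. It has been improved and its weight is positive, so $F(\m X|U)$ does not decrease.

From $\m B\m M_1=\m M_1\m B=\m 0$ we get $\m I+\tilde{\m K}_i^{-1}\m B=\m I+\m K_i^{-1}\m B$. Hence $g(\m B)$ is unchanged, and for $i\ge k$,
\[
(\m B+\tilde{\m K}_i)^{-1}=(\m I+\m K_i^{-1}\m B)^{-1}(\m K_i^{-1}+\m M_1/\lambda_k)=(\m B+\m K_i)^{-1}+\m M_1/\lambda_k .
\]
We may therefore assume that $\m M_1=\m 0$. Then the matrices $\m G_i=(\m B+\m K_i)^{-1}$ lie in $\mathcal G$ and satisfy $\sum_i\lambda_i\m G_i=\m M_2$, so they form an admissible family.

Let $(\m X,U)$ be feasible. Let $D_u$ be the function $D$ for the centered conditional law of $\m X$ given $U=u$. Averaging \eqref{eq:hD} over $U$ gives
\begin{align*}
F(\m X|U)-g(\m B)&=\frac12\ip{\m M_2}{\cov(\m X|U)-\m B}-\E\sum_i\lambda_iD_U(\m G_i)\\
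&\le\frac12\ip{\m M_2}{\m K-\m B}=0,
\end{align*}
by Lemma~\ref{le:core} and \eqref{eq:kkt}. This proves 4). In the parallel case the enhancement keeps all matrices diagonal, so only $(T_1)$ is needed.

\subsection{The Necessity}

\begin{lemma}\label{le:bit}
Let $\m X\sim\mathcal N(\m 0,\m I_{2d})$, and suppose that $(\m I+\m K_i)^{-1}=\diag(\m R_i,\m Q_i)$ with $d\times d$ blocks. If $\sum_i\lambda_i\ip{\m R_i}{\m Q_i}<0$, then there is a binary $U$, generated from $\m X$, with $\sum_i\lambda_iI(U;\m X+\m N_i)<0$.
\end{lemma}
\begin{proof}
For a square-integrable function $\varphi$, put $e_i(\varphi)=\E\big[\E[\varphi(\m X)|\m X+\m N_i]^2\big]$. Split $\m X$ into halves $\m X_1,\m X_2$, and let $\varphi_0=\m X_1^T\m X_2$. Given $\m X+\m N_i$, the halves are independent. Their conditional means are independent zero-mean vectors with covariances $\m R_i$ and $\m Q_i$. Hence $e_i(\varphi_0)=\ip{\m R_i}{\m Q_i}$.

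Each $e_i$ is continuous in $L^2$. Truncating $\varphi_0$ symmetrically at a high level therefore gives a bounded, zero-mean $\varphi$ with $\sum_i\lambda_ie_i(\varphi)<0$. Let $\Pr\{U=\pm1|\m X\}=(1\pm\delta\varphi(\m X))/2$. Expanding the binary entropy function at $1/2$ gives
\[
I(U;\m X+\m N_i)=\frac{\delta^2}{2}e_i(\varphi)+O(\delta^4).
\]
A small $\delta>0$ has the required property.
\end{proof}

Suppose that admissible $d\times d$ families $(\m R_i)$ and $(\m Q_i)$ violate \eqref{eq:T}. Take an upper set $\mathcal A$ of positive weight, and add $(\delta1_{\mathcal A}(i)+\delta^2)\m I$ to both $\m R_i$ and $\m Q_i$. For small $\delta>0$ the violation persists, and the matrices $\m L_i=\diag(\m R_i,\m Q_i)$ satisfy $\m L_i\succ\m 0$ and $\sum_i\lambda_i\m L_i\succ\m 0$. For small $\epsilon>0$, consider the instance
\[
p=2d,\qquad\m K=\m I,\qquad\m K_i=(\epsilon\m L_i)^{-1}-\m I .
\]
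For all $\m 0\preceq\m B\preceq\m I$,
\begin{equation}\label{eq:low}
\epsilon\m L_i\preceq(\m B+\m K_i)^{-1}\preceq\m K_i^{-1}=\epsilon\m L_i+O(\epsilon^2).
\end{equation}
So $2\nabla g(\m B)=\sum_i\lambda_i(\m B+\m K_i)^{-1}\succ\m 0$ on this whole set when $\epsilon$ is small, and the maximum in \eqref{eq:ext} is $g(\m I)$.

\begin{enumerate}
\item \emph{Failure of statement 3):} Apply Lemma~\ref{le:bit} with the blocks $\epsilon\m R_i$ and $\epsilon\m Q_i$. It gives a binary $U$ with
\[
F(\m X|U)=g(\m I)-\sum_i\lambda_iI(U;\m X+\m N_i)>g(\m I).
\]

\item \emph{Failure of statement 2):} Let $\m X=(\xi,\zeta\xi)$, where $\xi\sim\mathcal N(\m 0,\m I_d)$ and $\zeta$ is an independent uniform sign. Then $\cov(\m X)=\m I$. A block determinant calculation gives
\[
\Delta\triangleq F(\m X|\zeta)-g(\m I)=\sum_i\frac{\lambda_i}2\log|\m I-\epsilon^2\m R_i\m Q_i|
=-\frac{\epsilon^2}2\sum_i\lambda_i\ip{\m R_i}{\m Q_i}+O(\epsilon^4),
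\]
which is positive for small $\epsilon$.

Now take the instance with constraint $\m I_{2dn}$ and noise covariances $\m I_n\otimes\m K_i$. The bounds \eqref{eq:low} hold with the same constants, so its Gaussian maximum is $ng(\m I)$. Use $n$ independent copies of $\xi$ and one common sign $\zeta$. This input has covariance $\m I_{2dn}$. Removing the conditioning on $\zeta$ changes each mutual information by at most $\log2$. The value of this input with $U$ constant is thus at least $ng(\m I)+n\Delta-\sum_i|\lambda_i|\log2$, which exceeds $ng(\m I)$ for large $n$.
\end{enumerate}

If $d=1$, both instances are parallel. This completes the proof of Theorem~\ref{th:main}.

\section{Proof of Theorem \ref{th:key}}\label{sec:key}

\subsection{The Achievability}

The following lemma uses the scheme of \cite[Theorem 1]{XC} without its public layer.

\begin{lemma}\label{le:ach}
Let $U\to\m X\to(\m Y,Z)$ be a Markov chain with $I(U;\m X)<\infty$. If $0<\alpha\le1$ and $\alpha I(U;\m X|\m Y)<R_2$, then
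\[
C(R_2)\ge R_2+\alpha\,[I(U;\m Y)-I(U;Z)].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

A jointly Gaussian $U$ with $\cov(\m X|U)=\m B$ has $I(U;\m Y)-I(U;Z)=f(\m B)$ and $I(U;\m X|\m Y)=c(\m B)$. Letting $\alpha\uparrow1$ shows that $C\ge C_G$ for every source.

\subsection{The Extremal Inequality}

Let $\mu$ be matrix associated, and fix $R_2>0$. Since $c$ tends to infinity at singular matrices, the maximum in \eqref{eq:CG} is attained at some $\m B\succ\m 0$. We have $\nabla c(\m B)\prec\m 0$ and $c(\m K)=0<R_2$. Hence, for small $\delta>0$, the direction $\m K-\m B-\delta\m I$ makes both linearized constraints strict. Put
\[
\m G_\omega=(\m B+\m K_\omega)^{-1},\qquad\m G_Y=(\m B+\m K_Y)^{-1},\qquad\m G_X=\m B^{-1}.
\]
The Kuhn--Tucker theorem \cite[Ch.~9]{Lue} gives $\gamma\ge0$ and $\m M\succeq\m 0$ such that
\begin{equation}\label{eq:kkt2}
\E_\mu\m G_\omega+\gamma\m G_X-(1+\gamma)\m G_Y=\m M,\qquad(\m K-\m B)\m M=\m 0,\qquad\gamma\,(c(\m B)-R_2)=0 .
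\end{equation}

We claim that, for every $U\to\m X\to(\m Y,Z)$ with $I(U;\m X)<\infty$,
\begin{equation}\label{eq:lag}
I(U;\m Y)-I(U;Z)-\gamma I(U;\m X|\m Y)\le f(\m B)-\gamma c(\m B).
\end{equation}
Add to $\Omega$ a greatest element $X$, with noise $\m N_X=\m 0$, and let $\mu^+=(\mu+\gamma\delta_X)/(1+\gamma)$. This distribution is matrix associated, because
\[
\Cov_{\mu^+}(\m R,\m Q)=\frac{\Cov_\mu(\m R,\m Q)}{1+\gamma}+\frac{\gamma}{(1+\gamma)^2}\ip{\m R_X-\E_\mu\m R_\omega}{\m Q_X-\E_\mu\m Q_\omega}\ge0 .
\]
By Proposition~\ref{pr:cases}, the weights $\lambda_\omega=\mu(\omega)$, $\lambda_X=\gamma$ and $\lambda_Y=-(1+\gamma)$ satisfy $(T_p)$. By \eqref{eq:kkt2}, the family $(\m G_i)$ is admissible for these weights.

Define $D_u$ as in Section~\ref{sec:main}. Let $D_u(\m G_X)$ be the relative entropy of the centered conditional law of $\m X$ itself with respect to $\mathcal N(\m 0,\m B)$, so that \eqref{eq:hD} also holds for the index $X$. For $0<\tau<1$, the family $(\tau\m G_i)$ is admissible and lies in $\mathcal G$. Lemma~\ref{le:core} gives $\sum_i\lambda_iD_u(\tau\m G_i)\ge0$. By data processing, $D_u(\tau\m G_X)\le D_u(\m G_X)$, and the other terms are continuous at $\tau=1$. Hence $\sum_i\lambda_iD_u(\m G_i)\ge0$.

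The left side of \eqref{eq:lag} equals $-\sum_i\lambda_iI(U;\m X+\m N_i)$. By \eqref{eq:hD}, this is
\[
f(\m B)-\gamma c(\m B)+\frac12\ip{\m M}{\cov(\m X|U)-\m B}-\E\sum_i\lambda_iD_U(\m G_i).
\]
The third term is at most $\ip{\m M}{\m K-\m B}/2=0$. This proves \eqref{eq:lag}.

\subsection{The Converse}

Consider codes that achieve $R_K$. Put $T=(W,M)$ and $U_t=(T,\m Y^{t-1},Z_{t+1}^n)$, so that $U_t\to\m X_t\to(\m Y_t,Z_t)$ is a Markov chain. We have
\begin{align}
nR_2+o(n)&\overset{(a)}\ge H(T|\m Y^n)\ge I(T;\m X^n,Z^n|\m Y^n)\notag\\
&\overset{(b)}=\sum_tI(T,\m Y^{t-1},\m Y_{t+1}^n,\m X_{t+1}^n,Z_{t+1}^n;\m X_t,Z_t|\m Y_t)\notag\\
&\ge\sum_tI(U_t;\m X_t|\m Y_t),\label{eq:rate}
\end{align}
where (a) is Fano's inequality, and (b) uses the chain rule and the independence of the source letters. In particular, each $I(U_t;\m X_t)$ is finite. Next,
\begin{align*}
nR_K&\overset{(a)}\le H(T|Z^n)+o(n)=H(T|\m Y^n)+I(T;\m Y^n)-I(T;Z^n)+o(n)\\
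&\overset{(b)}\le nR_2+\sum_t[I(U_t;\m Y_t)-I(U_t;Z_t)]+o(n)\\
&\overset{(c)}\le nR_2+nf(\m B)+n\gamma\,(R_2-c(\m B))+o(n),
\end{align*}
where
\begin{enumerate}
\item[(a)] uses the secrecy condition;
\item[(b)] uses the Csisz\'ar--K\"orner identity \cite[Lemma 17.12]{CK} and the independence of $(\m Y^{t-1},Z_{t+1}^n)$ from $(\m Y_t,Z_t)$;
\item[(c)] uses \eqref{eq:lag} and \eqref{eq:rate}.
\end{enumerate}
By \eqref{eq:kkt2}, we conclude that $R_K\le R_2+f(\m B)=C_G(R_2)$.

For a parallel source, maximize in \eqref{eq:CG} over diagonal matrices only. Then \eqref{eq:kkt2} holds with diagonal matrices, and Lemma~\ref{le:core} requires only that $\mu$ be associated. The same argument gives $C\le R_2+f(\m B)\le C_G$.

\subsection{Suboptimality of Gaussian Test Channels}

Suppose that $\Cov_\mu(\m R,\m Q)<0$ for two increasing $d\times d$ families. Adding $\m I$ and rescaling preserves this inequality. We may thus assume that $\m L_\omega=\diag(\m R_\omega,\m Q_\omega)$ satisfies $\m 0\prec\m L_\omega\prec\m I$. Take the source
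\[
\m K=\m I,\qquad\m K_\omega=\m L_\omega^{-1}-\m I,\qquad\m K_Y=(\E_\mu\m L_\omega)^{-1}-\m I ,
\]
which is parallel if $d=1$. With $\m A=(\m I-\m B)^{1/2}$, concavity of the log-determinant gives
\[
2f(\m B)=\E_\mu\log|\m I-\m A\m L_\omega\m A|-\log|\m I-\m A(\E_\mu\m L_\omega)\m A|\le0 .
\]
Hence $C_G(R_2)=R_2$. On the other hand, for the weights of $\mathcal P_\mu$, the sum in Lemma~\ref{le:bit} equals $\Cov_\mu(\m R,\m Q)<0$. So some binary $U$ has $I(U;\m Y)>I(U;Z)$. Lemma~\ref{le:ach}, with $\alpha$ small, gives $C(R_2)>R_2$. This completes the proof of Theorem~\ref{th:key}.

\section{Proof of Theorem \ref{th:bell}}\label{sec:bell}

We start from a product of two strictly associated distributions. Its covariance vanishes when $\m R$ depends only on the first coordinate and $\m Q$ only on the second. A small perturbation makes the covariance of such a pair proportional to the Bell expression. We then show that all other effects of the perturbation are absorbed by the covariance of the product distribution.

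\subsection{The Construction}

Let $\mathcal T$ consist of $q$ chains
\[
\bot=(x,0)<(x,1)<\dots<(x,r)=\top,\qquad x=1,\dots,q,
\]
which share their end points and are otherwise unrelated. Let $\nu$ give mass $2/5$ to each of $\bot$ and $\top$, and mass $\nu_0=1/(5q(r-1))$ to every other point. Give $\Omega=\mathcal T\times\mathcal T$ the product order, and define the signed measure
\[
\sigma=\sum_{x,a,y,b}\beta(x,a,y,b)\,\big(\delta_{(x,a)}-\delta_{(x,a-1)}\big)\otimes\big(\delta_{(y,b)}-\delta_{(y,b-1)}\big).
\]
Write $\sigma[\varphi]=\sum_\omega\sigma(\omega)\varphi(\omega)$ and $\|\sigma\|=\sum_\omega|\sigma(\omega)|$. Note that $\sigma[\varphi]=0$ if $\varphi$ depends on only one coordinate. Set
\begin{equation}\label{eq:mu}
\mu_\beta=\nu\otimes\nu+\epsilon\sigma,\qquad\epsilon=\frac{\nu_0^2}{200(1+\|\sigma\|)} .
\end{equation}
This is a probability distribution, and both of its marginals are $\nu$. It is rational when $\beta$ is.

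\subsection{Some Lemmas}

For increasing families $\m A,\m A'$ on $\mathcal T$, put $\beta[\m A,\m A']=\sum_{u,v}\sigma(u,v)\ip{\m A(u)}{\m A'(v)}$. The next lemma restates the known description of quantum correlations by traces of products of positive semi-definite matrices; compare \cite{SV}.

\begin{lemma}\label{le:corr}
The array $\beta$ is classically valid if and only if $\beta[\m A,\m A']\ge0$ for all increasing scalar families. It is quantum valid if and only if this holds for increasing families of every size.
\end{lemma}
\begin{proof}
Put $\m A_{xa}=\m A(x,a)-\m A(x,a-1)$, and define $\m A'_{yb}$ in the same way. Then
\[
\beta[\m A,\m A']=\sum_{x,a,y,b}\beta(x,a,y,b)\ip{\m A_{xa}}{\m A'_{yb}} .
\]
The possible increments $\m A_{xa}$ are exactly the positive semi-definite matrices for which $\m T=\sum_a\m A_{xa}$ does not depend on $x$. The same holds for $\m A'_{yb}$, with sum $\m T'$. For scalars, the arrays $\ip{\m A_{xa}}{\m A'_{yb}}$ are thus the nonnegative multiples of product correlations. This proves the first claim.

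For matrices, write $\m A_{xa}=\m T^{1/2}\m E_{xa}\m T^{1/2}$ with $\m E_{xa}\succeq\m 0$ and $\sum_a\m E_{xa}=\m I$. To do so, invert $\m T$ on its range and assign its kernel to one outcome. Write $\m A'_{yb}=\m T'^{1/2}\m F_{yb}\m T'^{1/2}$ in the same way. Let $\psi$ be the vector of entries of $\m\Psi=\m T^{1/2}\m T'^{1/2}$, listed by rows. Then
\[
\ip{\m A_{xa}}{\m A'_{yb}}=\tr(\m\Psi^T\m E_{xa}\m\Psi\m F_{yb})=\psi^T(\m E_{xa}\otimes\m F_{yb})\psi ,
\]
which is a nonnegative multiple of a quantum correlation.

Conversely, a quantum correlation equals $\tr(\m E_{xa}\m H_{yb})$, where $\m H_{yb}$ is the partial trace of $(\m I\otimes\m F_{yb})\psi\psi^*$ over the second factor. These matrices are positive semi-definite, and $\sum_b\m H_{yb}$ does not depend on $y$. Replace each Hermitian matrix $\m H$ among the $\m E_{xa}$ and $\m H_{yb}$ by the real matrix
\[
\begin{bmatrix}\operatorname{Re}\m H&-\operatorname{Im}\m H\\ \operatorname{Im}\m H&\operatorname{Re}\m H\end{bmatrix}.
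\]
This preserves sums and positivity, and it doubles the traces of products. So twice any quantum correlation has the form $\ip{\m A_{xa}}{\m A'_{yb}}$.
\end{proof}

\begin{lemma}\label{le:strict}
For increasing families $\m A,\m A'$ on $\mathcal T$,
\[
\Cov_\nu(\m A,\m A')\ge\tfrac1{25}\ip{\m A(\top)-\m A(\bot)}{\m A'(\top)-\m A'(\bot)}\ge0 .
\]
\end{lemma}
\begin{proof}
Subtracting constants, assume that $\m A(\bot)=\m A'(\bot)=\m 0$. Let $t=\ip{\m A(\top)}{\m A'(\top)}$. Then $\E_\nu\ip{\m A}{\m A'}\ge\frac25t$. Also $\m 0\preceq\E_\nu\m A\preceq\frac35\m A(\top)$, and likewise for $\m A'$. Hence $\ip{\E_\nu\m A}{\E_\nu\m A'}\le\frac9{25}t$.
\end{proof}

\subsection{The Equivalence}

Fix a matrix size $d$, and write $\mu=\mu_\beta$ and $\mu_0=\nu\otimes\nu$. By Lemma~\ref{le:corr}, it suffices to show that $\Cov_\mu$ is nonnegative on increasing $d\times d$ families on $\Omega$ if and only if $\beta[\cdot,\cdot]$ is nonnegative on such families on $\mathcal T$.

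For one direction, take $\m R(u,v)=\m A(u)$ and $\m Q(u,v)=\m A'(v)$. Then $\Cov_\mu(\m R,\m Q)=\epsilon\beta[\m A,\m A']$.

For the other, assume that $\beta[\cdot,\cdot]\ge0$, and let $\m R,\m Q$ be increasing on $\Omega$. We may assume that both vanish at $(\bot,\bot)$. Define
\[
\m R^{(1)}=\sum_v\nu(v)[\m R(\top,v)-\m R(\bot,v)],\qquad
\m R^{(2)}=\sum_u\nu(u)[\m R(u,\top)-\m R(u,\bot)],
\]
define $\m Q^{(1)},\m Q^{(2)}$ likewise, and put $\mathcal E=\ip{\m R^{(1)}}{\m Q^{(1)}}+\ip{\m R^{(2)}}{\m Q^{(2)}}\ge0$.

\begin{enumerate}
\item \emph{The product distribution:} The law of total covariance reads
\begin{equation}\label{eq:total}
\Cov_{\mu_0}(\m R,\m Q)=\E_u\Cov_v(\m R,\m Q)+\Cov_u(\E_v\m R,\E_v\m Q).
\end{equation}
By Lemma~\ref{le:strict}, this is at least $\ip{\m R^{(1)}}{\m Q^{(1)}}/25$. Exchanging the coordinates and averaging the two bounds gives
\begin{equation}\label{eq:base}
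\Cov_{\mu_0}(\m R,\m Q)\ge\mathcal E/50 .
\end{equation}

\item \emph{The interaction terms:} Put $\bar{\m R}(u,v)=\m R(u,\bot)+\m R(\bot,v)$ and $\tilde{\m R}=\m R-\bar{\m R}$, and likewise for $\m Q$. Any increment of $\m R$ in coordinate $j$, with the other coordinate fixed, lies between $\m 0$ and $\m R^{(j)}/\nu_0$. Now
\begin{align*}
\tilde{\m R}(u,v)&=[\m R(u,v)-\m R(\bot,v)]-[\m R(u,\bot)-\m R(\bot,\bot)]\\
&=[\m R(u,v)-\m R(u,\bot)]-[\m R(\bot,v)-\m R(\bot,\bot)].
\end{align*}
Therefore $\pm\tilde{\m R}(\omega)\preceq\m R^{(j)}/\nu_0$ for \emph{both} $j=1$ and $j=2$. Moreover, each of $\m R(\omega)$ and $\bar{\m R}(\omega)$ is the sum of one increment in the first coordinate and one in the second. The same facts hold for $\m Q$. Pairing each increment with the bound for the same coordinate gives, for all $\omega,\omega'\in\Omega$,
\begin{equation}\label{eq:int}
|\ip{\tilde{\m R}(\omega)}{\m Q(\omega')}|,\quad|\ip{\m R(\omega)}{\tilde{\m Q}(\omega')}|,\quad|\ip{\bar{\m R}(\omega)}{\tilde{\m Q}(\omega')}|\ \le\ \mathcal E/\nu_0^2 .
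\end{equation}

\item \emph{The additive terms:} Since $\sigma$ annihilates functions of one coordinate, we have $\sigma[\m R]=\sigma[\tilde{\m R}]$, $\sigma[\m Q]=\sigma[\tilde{\m Q}]$, and
\begin{equation}\label{eq:add}
\sigma[\ip{\bar{\m R}}{\bar{\m Q}}]=\beta[\m R(\cdot,\bot),\m Q(\bot,\cdot)]+\beta[\m Q(\cdot,\bot),\m R(\bot,\cdot)]\ge0 .
\end{equation}
\end{enumerate}

Substituting \eqref{eq:mu} into the definition of the covariance, we obtain
\begin{align*}
\Cov_\mu(\m R,\m Q)&=\Cov_{\mu_0}(\m R,\m Q)+\epsilon\,\sigma[\ip{\bar{\m R}}{\bar{\m Q}}]+\epsilon\,\sigma[\ip{\tilde{\m R}}{\m Q}]+\epsilon\,\sigma[\ip{\bar{\m R}}{\tilde{\m Q}}]\\
&\quad-\epsilon\ip{\sigma[\tilde{\m R}]}{\E_\mu\m Q}-\epsilon\ip{\E_{\mu_0}\m R}{\sigma[\tilde{\m Q}]}\\
&\overset{(a)}\ge\mathcal E\Big(\frac1{50}-\frac{4\epsilon\|\sigma\|}{\nu_0^2}\Big)\overset{(b)}\ge0,
\end{align*}
where (a) uses \eqref{eq:base}, \eqref{eq:add} and, four times, \eqref{eq:int}, and (b) follows from the choice of $\epsilon$. This completes the proof of Theorem~\ref{th:bell}.

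\subsection{Proofs of the Corollaries}\label{sec:cor}

A \emph{game} consists of a distribution $\pi(x,y)$ and a winning condition $V(x,a,y,b)\in\{0,1\}$. Its classical or quantum value is the supremum of the winning probability over the corresponding correlations. The array
\begin{equation}\label{eq:game}
\beta(x,a,y,b)=\pi(x,y)\,(\theta-V(x,a,y,b))
\end{equation}
is classically or quantum valid exactly when the corresponding value is at most $\theta$.

\begin{proof}[Proof of Corollary~\ref{co:chsh}]
Use \eqref{eq:game} for the CHSH game, which has $q=r=2$, classical value $3/4$ \cite{CHSH} and quantum value $(2+\sqrt2)/4$ \cite{Tsi}. Here $\mathcal T$ is the square $\{0,1\}^2$, so $\Omega=\{0,1\}^4$. Claims 2) and 3) follow from Theorem~\ref{th:bell}, Proposition~\ref{pr:cases} and Theorem~\ref{th:main}. For claim 1), order $\Omega$ linearly by decreasing noise variance. A scalar instance is then an instance for a distribution on a chain, and Proposition~\ref{pr:cases} applies.
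\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:und}]
We use the following theorem of Ji \emph{et al.} \cite{MIP}. From a Turing machine one can compute a finite game, with rational $\pi$, whose quantum value is $1$ if the machine halts on the empty input and at most $1/2$ otherwise.

Form a new game by playing this game or the CHSH game, each with probability $1/2$, on disjoint sets of settings. Unused outcomes are declared losing. The classical value of the new game is at most $(1+3/4)/2=7/8$. If the machine does not halt, its quantum value is at most $(1/2+1)/2<7/8$. If the machine halts, tensor products of strategies show that its quantum value is at least
\[
\frac12\Big(1+\frac{2+\sqrt2}{4}\Big)>\frac78 .
\]
Now apply Theorem~\ref{th:bell} to \eqref{eq:game} with $\theta=7/8$. This gives the required $\mu$. Theorems~\ref{th:main} and \ref{th:key} then reduce non-halting to each of the two questions.

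For fixed $d$, condition $(T_d)$ is a first-order sentence over the real numbers, which is decidable by Tarski's theorem. Trying $d=1,2,\dots$ therefore detects every negative answer, and this proves completeness. A sound proof system that certified every Gaussian weighted order would also enumerate the affirmative answers, and the first question would be decidable.
\end{proof}

\section{Conclusion}\label{sec:con}

We have characterized the weights and degradation orders for which a single Gaussian distribution solves the extremal problem with one auxiliary variable in every instance. Whenever such an inequality is true, it follows from a trace inequality by one fixed path argument. The same condition determines when Gaussian test channels achieve the private-link key capacity for all sources with a given state distribution at Eve. The trace inequalities include all two-party quantum Bell inequalities, so they cannot be decided by an algorithm.

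Two questions are left open. One is a criterion for Markov chains of several auxiliary variables, which arise when a public link is added as in \cite{XC}. The other is a criterion for the optimality of time sharing among Gaussian inputs.

\appendices

\section{Proof of Proposition \ref{pr:cases}}\label{app:cases}

Weighted orders with no upper set of positive weight are Gaussian. For the others we use Theorem~\ref{th:main}. Let $(\m R_i)$ and $(\m Q_i)$ be admissible.

\begin{enumerate}
\item We have $\m R_1\succeq t\m R_2$ and $\m Q_1\succeq t\m Q_2$. For $t\ge1$, this gives $\ip{\m R_1}{\m Q_1}\ge t^2\ip{\m R_2}{\m Q_2}\ge t\ip{\m R_2}{\m Q_2}$. For $t<1$, the upper sets $\{2\}\subset\{1,2\}$ show by Lemma~\ref{le:top} that $(T_1)$ fails.

\item We have $\lambda_i(\m R_i-\m R_m)\succeq\m 0$ for every $i$. Hence $\sum_i\lambda_i\ip{\m R_i}{\m Q_i}\ge\ip{\m R_m}{\sum_i\lambda_i\m Q_i}\ge0$.

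\item Necessity follows from Lemma~\ref{le:top}. For sufficiency, choose $m\ge0$ such that $w_j\le0$ for $j\le m$ and $w_j\ge0$ for $j>m$. Put $\m R_0=\m Q_0=\m 0$ and
\[
\m H_j\triangleq\sum_{i\ge j}\lambda_i(\m R_i-\m R_m)=w_j(\m R_{j-1}-\m R_m)+\sum_{l\ge j}w_l(\m R_l-\m R_{l-1}).
\]
The first term on the right is always positive semi-definite. For $j>m$, so is each term of the last sum. For $j\le m$, the last sum dominates $\sum_{l\ge1}w_l(\m R_l-\m R_{l-1})=\sum_i\lambda_i\m R_i\succeq\m 0$. Thus $\m H_j\succeq\m 0$ for all $j$, and
\[
\sum_i\lambda_i\ip{\m R_i}{\m Q_i}=\sum_j\ip{\m H_j}{\m Q_j-\m Q_{j-1}}+\Big\langle\m R_m,\sum_i\lambda_i\m Q_i\Big\rangle\ge0 .
\]

\item An increasing family on $\Omega$ extends to an admissible family on $\mathcal P_\mu$ exactly by choosing $\m 0\preceq\m R_Y\preceq\E_\mu\m R_\omega$. The sum in \eqref{eq:T} is smallest when $\m R_Y=\E_\mu\m R_\omega$ and $\m Q_Y=\E_\mu\m Q_\omega$, and it then equals $\Cov_\mu(\m R,\m Q)$. This proves the two equivalences.

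The remaining claims follow as in the scalar case \cite{EPW}. On a chain, let $\omega,\omega'$ be independent with law $\mu$. Then
\[
\Cov_\mu(\m R,\m Q)=\tfrac12\E\ip{\m R_\omega-\m R_{\omega'}}{\m Q_\omega-\m Q_{\omega'}}\ge0,
\]
since the two differences are semi-definite of the same sign. For a product of matrix associated distributions, both terms of the decomposition \eqref{eq:total} are nonnegative.
\end{enumerate}

\section{Proof of Lemma \ref{le:ach}}\label{app:ach}

We reduce to a discrete variable with the strong functional representation lemma of Li and El Gamal \cite{LE}. Applied to $m$ i.i.d.\ copies of $(\m X,U)$, it gives a random variable $\Theta$, independent of the source, such that $U^m$ is a function of $(\m X^m,\Theta)$ and
\[
H(U^m|\Theta)\le mI(U;\m X)+O(\log m).
\]
It follows that
\begin{align*}
H(U^m|\m Y^m,\Theta)&=H(U^m|\Theta)-I(U^m,\Theta;\m Y^m)\le mI(U;\m X|\m Y)+O(\log m),\\
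H(U^m|Z^m,\Theta)&=I(U^m,\Theta;\m X^m|Z^m)\ge mI(U;\m X|Z).
\end{align*}
By Carath\'eodory's theorem, these two averages over $\Theta$ are attained by time sharing among finitely many fixed values of $\Theta$. For each such value, $U^m$ is a discrete function of $\m X^m$ with finite entropy.

Alice computes $U^m$ on many blocks, which together cover a fraction $\alpha$ of her source. She sends a Slepian--Wolf bin index over the private link, at a rate slightly above $\alpha H(U^m|\m Y^m,\Theta)/m$. This rate is below $R_2$ for large $m$, and it allows Bob to recover all the blocks. Eve does not see the index. Privacy amplification against her source observations \cite[Ch.~17]{CK} therefore extracts a key at any rate below $\alpha H(U^m|Z^m,\Theta)/m$.

The rest of the private link carries fresh uniform bits, which are appended to the key. As $m\to\infty$, this achieves every rate below
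\[
R_2+\alpha\,[I(U;\m X|Z)-I(U;\m X|\m Y)]=R_2+\alpha\,[I(U;\m Y)-I(U;Z)].
\]

\end{document}
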